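\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\RR}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ecc}{ecc}

\title{Private Averaging Consensus and Generalized Leaves:\\ A Short Proof in the Basis of Fragments}
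\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the private averaging algorithm of Fereydounian, Mokhtari, Pedarsani, and Hassani, in which every node hands out its value in noisy fragments before an ordinary consensus begins. Their main theorem says that no node can recover another node's value exactly when the network has no \emph{generalized leaf}. It also quantifies the leakage, the flow of information, and the convergence time. We give a short proof of the entire theorem. The idea is to use the fragments as coordinates, in place of the independent sources of randomness. The coefficient of a fragment in a consensus message then depends only on its receiver, and the central four-case rank analysis becomes a comparison of two coefficients. No hypothesis is added, and the lower bound on the last informative iteration improves by one.
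\end{abstract}

\section{Introduction}

The subject of this paper is the \emph{consensus problem}, in which the nodes of a network compute the mean of their local values by talking only to their neighbors. The classical linear iteration \cite{XB} discloses these values in its first round. They can be hidden by independent noise, at the price of an inexact limit \cite{NTC}, or by correlated noise that cancels over time \cite{MM}.

Fereydounian, Mokhtari, Pedarsani, and Hassani \cite{FMPH} analyze a method, \emph{provably private averaging consensus} (PPAC), that randomizes only the initial state. Their main result \cite[Theorem~5.1]{FMPH} identifies a single obstruction to privacy, called a generalized leaf. They single out as the difficult step the proof that no other obstruction exists. That proof expands the adversary's data in the independent randomness sources and verifies a column identity on three blocks of the resulting matrix, in each of four cases. We know of no other proof of their theorem.

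Related arguments exist for other protocols. Gupta, Katz, and Chopra \cite{GKC} avoid studying the consensus phase by granting the adversary its entire initial state, and Li et al.\ \cite{LGHC} make a similar reduction for mutual information. Gao and Wang \cite{GW} prove privacy by invisibly shifting value between the victim and another honest node. Deciding what the row and column sums of a table reveal is a classical graph problem in statistical data security \cite{Gus}. Our argument is in the spirit of these works, but it uses none of their results. Their criteria also differ: a triangle has no cut vertex and is safe against one curious node in \cite{GKC}, whereas PPAC fails on it.

Our contributions are the following.
\begin{enumerate}
\item We prove the generalized-leaf criterion in one paragraph, with no case distinction and without computing the adversary's observation matrix.
\item We give short proofs of all the other parts of \cite[Theorem~5.1]{FMPH}, using only the standard facts in Section~\ref{sec:pre}.
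\item The shorter arguments give slightly more. Exact recovery is shown to have probability zero for all densities, whereas the argument for non-recovery in \cite{FMPH} goes through the Gaussian formula. The bound $\ecc_G(i)-2$ on the last informative iteration becomes $\ecc_G(i)-1$.
\end{enumerate}

\noindent\textbf{Notation.} Bold letters are column vectors, $[n]=\{1,\dots,n\}$, $\one$ is the all-ones vector, and $J=\frac1n\one\one^\top$. Finite lists are also treated as column vectors. Logarithms are natural.

\section{Preliminaries}\label{sec:pre}

We collect here the standard facts that the proofs use.

\medskip\noindent\textbf{Graph Theory.} Throughout, $G$ is a connected simple graph on $[n]$, $n\ge2$, with $m$ edges. We write $N_i$ for the neighborhood of $i$, $d_G$ for distance, $\ecc_G(i)=\max_j d_G(i,j)$ for eccentricity, and $r(G)=\min_i\ecc_G(i)$ for the radius.

\medskip\noindent\textbf{Matrix Theory} (see \cite{HJ}). The minimal polynomial $\mu_A$ of an $n\times n$ matrix $A$ has degree at most $n$. By Gelfand's formula, if $\gamma$ exceeds the spectral radius $\rho(A)$, there is $K$ with $\|A^t\|_2\le K\gamma^t$ for all $t\ge0$. For invertible $\Sigma$, we have $\det(\Sigma+\xb\xb^\top)=(1+\xb^\top\Sigma^{-1}\xb)\det\Sigma$.

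\medskip\noindent\textbf{Information Theory} (see \cite{CT}). If $X$ and $X'$ are measurable functions of each other, then $\I(X;Y)=\I(X';Y)$. For a non-degenerate jointly Gaussian pair, $\I(X;Y)=h(X)-h(X\mid Y)$. A Gaussian vector with invertible covariance $\Sigma$ has differential entropy $h=\frac12\log\det(2\pi e\Sigma)$.

\medskip\noindent\textbf{Classical Averaging Consensus.} A consensus matrix is a matrix $W\in\R^{n\times n}$ that vanishes at all pairs of distinct non-adjacent nodes. We write $W\sim A_G$ if it is also nonzero at all adjacent pairs. The consensus iteration is $\vb(t+1)=W\vb(t)$. Under the conditions
\begin{equation}\label{eq:W}
W\one=W^\top\one=\one,\qquad \rho(W-J)<1,
\end{equation}
its convergence rate is \cite{XB}
\begin{equation}\label{eq:rate}
\sup_{\vb(0)\ne J\vb(0)}\ \lim_{t\to\infty}\left(\frac{\|\vb(t)-J\vb(0)\|_2}{\|\vb(0)-J\vb(0)\|_2}\right)^{1/t}=\rho(W-J).
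\end{equation}
The privacy results do not require \eqref{eq:W}.

\section{Problem Setup}

The model and the algorithm are those of \cite{FMPH}. Node $j$ holds a real random variable $u_j$, and the network aims to reach $\ub^*=\big(\frac1n\sum_j u_j\big)\one$.

\medskip\noindent\textbf{Adversary model.} A single node $i$ obeys the protocol and tries to learn $u_j$ for some $j\neq i$. It knows the graph and every fixed parameter of the protocol.

\medskip\noindent\textbf{Privacy model.} Node $i$ \emph{recovers} $u_j$ if some measurable function of its data equals $u_j$ almost surely. Partial knowledge is measured by mutual information.

\section{Private Consensus}

Each node $b$ fixes a neighbor $m_b$. Let $S=\{(b,s): b\in[n],\ s\in N_b\setminus\{m_b\}\}$. PPAC has two phases.
\begin{description}
\item[Preparation phase.] Node $b$ sends a \emph{fragment} $\Gamma_{bs}$ to each $s\in N_b$. For $(b,s)\in S$ the fragment is noise, and the remaining one is $\Gamma_{b\,m_b}=u_b-\sum_{s\in N_b\setminus\{m_b\}}\Gamma_{bs}$.
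\item[Consensus phase.] Node $s$ starts from $v_s(0)=\sum_{b\in N_s}\Gamma_{bs}$, and the network iterates $\vb(t+1)=W\vb(t)$.
\end{description}
The $n$ private values and the $2m-n$ noises are the \emph{sources}. We list them in a vector $\gb\in\R^{2m}$. The following assumption is in force throughout.

\begin{assum}
The sources are independent, and each has a density.
\end{assum}

Whenever moments are mentioned, they are assumed finite. The variances of $u_j$ and of a noise $\Gamma_{bs}$ are $\sigma_j^2$ and $\sigma_{bs}^2$. The largest absolute mean and the largest variance of a source are $\mu_{\max}$ and $\sigma_{\max}^2$.

\subsection{Privacy Leakage Measure}

By time $t\in\{0,1,\dots,\infty\}$, node $i$ holds the list
\[
\D_i(t)=\Big(\underbrace{u_i,\ (\Gamma_{i\ell})_{\ell\in N_i\setminus\{m_i\}},\ (\Gamma_{\ell i})_{\ell\in N_i}}_{\text{preparation data}},\ (v_\ell(\tau))_{\ell\in N_i,\ 0\le\tau\le t}\Big),
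\]
where the consensus messages are ordered by time, with ties broken in any fixed way.

\begin{definition}[Privacy Leakage Measure]
The leakage of $u_j$ to node $i\ne j$ by time $t$ is $\pi_i^{(j)}(t)=\I(\D_i(t);u_j)$.
\end{definition}

\section{Main Results}

We first summarize the theorem. Sections~\ref{sec:priv} and~\ref{sec:conv} give the exact statements, each labeled with its counterpart in \cite{FMPH}, and Appendix~\ref{sec:proofs} gives the proofs.

\begin{theorem}[informal; cf.\ {\cite[Theorem~5.1]{FMPH}}]
PPAC has the following properties.
\begin{enumerate}[(i)]
\item Node $i$ learns something new at only finitely many times $t_1\le\dots\le t_k$. We have $t_k\le n-1$, and $t_k\ge\ecc_G(i)-1$ if $W\geq0$ and $W\sim A_G$ (Theorem~\ref{thm:flow}).
\item If $G$ has a generalized leaf, some node recovers another node's value from the first consensus messages (Theorem~\ref{thm:leaf}(a)).
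\item Otherwise no node ever recovers another node's value (Theorem~\ref{thm:leaf}(b)). For Gaussian sources the leakage is $\frac12\log(1+\sigma_j^2\ab^\top\Sigma^{-1}\ab)$, and raising a noise variance can only lower it (Theorem~\ref{thm:gauss}).
\item The limit and the rate are those of classical consensus. The expected time to reach accuracy $\epsilon$ is at most logarithmic in $1/\epsilon$ and in the noise parameters (Theorem~\ref{thm:conv}).
\end{enumerate}
\end{theorem}

We now explain where the simplification comes from. Recovery is a question about linear spans, so any basis may be used to answer it. The sources are an awkward basis, because they treat each neighbor $m_b$ differently from the others. In the basis of fragments the choices $m_b$ play no role. Two fragments with the same receiver enter the consensus phase only through their sum, so a node that handled neither cannot separate them. Recovering the value of one of the two senders would separate them.

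The two fragments we use lie on a path $j,s,b$ that avoids the adversary. The same path appears in \cite[Appendix~B.7]{FMPH}, and the four column identities there are what our one observation becomes in source coordinates, according to whether $s=m_j$ and whether $s=m_b$. We also keep from \cite{FMPH} the steps that were already short: the attack on a generalized leaf, linear recovery after a drop in rank, and the uses of the minimal polynomial, shortest walks, and Jensen's inequality. Two further savings are routine. The Gaussian entropy formula replaces the direct integration in \cite[Appendix~B.6]{FMPH}, and a triangle inequality replaces the moment computations in \cite[Appendix~B.8]{FMPH}.

\section{Privacy Analysis}\label{sec:priv}

We first write the data in terms of fragments and then state the privacy results.

\subsection{Fragment Decomposition for $\D_i(t)$}

Call a linear function of $\gb$ a \emph{form}. The forms make up a vector space of dimension $2m$. Every source is a fragment or a sum of fragments, so the $2m$ fragments are a basis of this space. Since $\vb(t)=W^t\vb(0)$, the expansions in this basis are
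\begin{equation}\label{eq:key}
u_j=\sum_{s\in N_j}\Gamma_{js},\qquad\qquad v_\ell(t)=\sum_{s\in[n]}\ \sum_{b\in N_s}[W^t]_{\ell s}\,\Gamma_{bs}.
\end{equation}
The $2|N_i|$ entries of the preparation data of node $i$ have the same span as the $2|N_i|$ fragments that $i$ sends or receives. Thus they are linearly independent and involve no other fragment.

\subsection{Formal Statement of Privacy Results}

\begin{definition}
A consensus message in $\D_i(\infty)$ is \emph{informative} if it is not a linear combination of earlier entries. Let $t_1\le\dots\le t_k$ be the times of the informative messages, with $t_k=0$ if $k=0$, and let $q(t)$ count those received by time $t$. For $0\le r\le k$, the list $\D_i^r$ consists of the preparation data and the first $r$ informative messages.
\end{definition}

By construction the entries of $\D_i^r$ are linearly independent forms. In particular $k\le2m$ is finite.

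\begin{theorem}[cf.\ {\cite[Theorem~6.2, Propositions~6.3 and~6.4]{FMPH}}]\label{thm:flow}
Let $i\neq j$.
\begin{enumerate}[(a)]
\item $\pi_i^{(j)}(t)=\I(\D_i^{q(t)};u_j)$ for all $0\le t\le\infty$.
\item $t_k\le\deg(\mu_W)-1\le n-1$.
\item Suppose that $W\ge0$ entrywise and $W\sim A_G$. Then $t_k\ge\ecc_G(i)-1\ge r(G)-1$. Moreover, when $v_i(t)$ is expanded in the sources, the coefficient of $u_j$ is first nonzero at $t=d_G(i,m_j)$.
\end{enumerate}
\end{theorem}

To state the remaining results in their original form, write $\D_i^r=\RR_i^r\gb$. The matrix $\RR_i^r$ has full row rank, and we never need its entries. Let $\ab$ be its column corresponding to $u_j$, let $\RR_{i,-j}^r$ consist of the other columns, and let $\gb_{-j}$ list the other sources. Then
\begin{equation}\label{eq:split}
\D_i^r=\ab\,u_j+\RR_{i,-j}^r\,\gb_{-j}.
\end{equation}
As in \cite{FMPH}, \emph{Case~1} means that $\RR_{i,-j}^r$ still has full row rank, and \emph{Case~2} means that the rank has dropped by one.

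\begin{lemma}[cf.\ {\cite[Lemma~6.5]{FMPH}}]\label{lem:rec}
Case~2 holds if and only if $u_j\in\spn\D_i^r$, and then node $i$ recovers $u_j$ from $\D_i^r$. In Case~1, every measurable $f$ satisfies $\Pr[f(\D_i^r)=u_j]=0$.
\end{lemma}

It remains to read off from the graph which case occurs.

\begin{definition}[Generalized Leaf {\cite[Definition~6.7]{FMPH}}]
Distinct nodes $j$ and $i$ are the \emph{head} and \emph{tail} of a generalized leaf if $N_s=\{i,j\}$ for every $s\in N_j\setminus\{i\}$.
\end{definition}

The condition is vacuous when $N_j=\{i\}$, so a node of degree one is the head of a generalized leaf.

\begin{theorem}[cf.\ {\cite[Theorems~5.1(ii) and~6.8]{FMPH}}]\label{thm:leaf}
For every consensus matrix $W$, the following hold.
\begin{enumerate}[(a)]
\item If $G$ has a generalized leaf with head $j$ and tail $i$, then $u_j\in\spn\D_i(0)$.
\item If $G$ has no generalized leaf, then $u_j\notin\spn\D_i(\infty)$ for all $i\ne j$. Hence Case~1 holds for all $i\neq j$ and all $r$, and no node recovers another node's value.
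\end{enumerate}
\end{theorem}

In Case~1 the leakage has a closed form for Gaussian sources.

\begin{theorem}[cf.\ {\cite[Theorem~6.6]{FMPH}}]\label{thm:gauss}
Let the sources be Gaussian, let $i\ne j$ and $0\le t\le\infty$, and suppose that Case~1 holds for $r=q(t)$. Let $\mathcal S_{-j}$ be the diagonal covariance matrix of $\gb_{-j}$. Then $\Sigma=\RR_{i,-j}^r\,\mathcal S_{-j}\,(\RR_{i,-j}^r)^\top$ is invertible and
\[
\pi_i^{(j)}(t)=\tfrac12\log\big(1+\sigma_j^2\,\ab^\top\Sigma^{-1}\ab\big).
\]
This quantity is non-increasing in each noise variance $\sigma_{bs}^2$, $(b,s)\in S$.
\end{theorem}

The monotonicity cannot be strict for every noise, since node $i$ can subtract its own noises from all that it hears.

\section{Convergence Analysis}\label{sec:conv}

We turn to the cost of the noise. Let $t_\epsilon$ be the first time $t$ at which $\|\vb(t)-\ub^*\|_2\le\epsilon$.

\begin{theorem}[cf.\ {\cite[Theorem~7.2]{FMPH}}]\label{thm:conv}
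Suppose that \eqref{eq:W} holds. Then $\vb(t)\to\ub^*$, the convergence rate is the classical rate \eqref{eq:rate}, and for $0<\epsilon\le\frac12$,
\[
\E[t_\epsilon]=\mathcal O\left(\log\frac{1+\mu_{\max}^2+\sigma_{\max}^2}{\epsilon}\right),
\]
with a constant that depends only on $G$ and $W$.
\end{theorem}

\begin{remark}
The proof in \cite{FMPH} passes from $\rho(W-J)<1$ to $\|W-J\|_2<1$. This is valid for symmetric $W$ but not in general. Gelfand's formula makes the step unnecessary.
\end{remark}

\section{Conclusion}

We reproved the main theorem of \cite{FMPH} by expanding every message in the fragments. In this basis a private value groups fragments by sender, and a consensus message groups them by receiver. Without generalized leaves, every victim has a fragment that is merged with another sender's fragment out of the adversary's sight, and this alone rules out recovery.

\appendix

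\section{Proofs}\label{sec:proofs}

\subsection{Theorem~\ref{thm:flow}}
\begin{proof}
(a) The list $\D_i^{q(t)}$ is a sublist of $\D_i(t)$ with the same span, so each is a function of the other.

(b) Let $\kappa=\deg(\mu_W)\le n$. For $t\ge\kappa$, the matrix $W^t$ is a linear combination of $W^0,\dots,W^{\kappa-1}$. Hence $v_\ell(t)$ is a linear combination of $v_\ell(0),\dots,v_\ell(\kappa-1)$ and is not informative.

(c) Expanding the matrix product shows that $[W^t]_{\ell s}$ is zero for $t<d_G(\ell,s)$ and positive for $t=d_G(\ell,s)$. The source $u_j$ occurs only in the fragment $\Gamma_{j\,m_j}$, so by \eqref{eq:key} its coefficient in $v_i(t)$ is $[W^t]_{i\,m_j}$. This proves the second claim.

For the first claim we may assume $d=\ecc_G(i)\ge2$. Take $s$ at distance $d$ from $i$ and any $b\in N_s$. Since $b,s\ne i$, the fragment $\Gamma_{bs}$ is absent from the preparation data. Since $\min_{\ell\in N_i}d_G(\ell,s)=d-1$, equation \eqref{eq:key} shows that the first entry of $\D_i(\infty)$ involving $\Gamma_{bs}$ arrives at time $d-1$. That entry is informative.
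\end{proof}

\begin{remark}
If one counts only the times at which some leakage $\pi_i^{(j)}$ strictly increases, as in the informal wording of \cite[Theorem~5.1(i)]{FMPH}, the same reasoning gives the bound $d-2$ stated there. Take $j$ at distance $d\geq2$ from $i$. Then $j,m_j\neq i$, so $\Gamma_{j\,m_j}$, and with it the source $u_j$, first enters the data at time $d_G(i,m_j)-1\ge d-2$. The earlier data are independent of $u_j$, and the new entry has nonzero covariance with $u_j$. So the leakage becomes positive at that time.
\end{remark}

\subsection{Lemma~\ref{lem:rec}}
\begin{proof}
By \eqref{eq:split}, a vector $\cb\neq\mathbf 0$ satisfies $\cb^\top\RR_{i,-j}^r=0$ exactly when $\cb^\top\D_i^r$ is a multiple of $u_j$. Such a multiple is nonzero, because the entries of $\D_i^r$ are linearly independent. This proves the equivalence, and in Case~2 it exhibits $u_j$ as a linear function of $\D_i^r$.

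In Case~1 the entries of $(\D_i^r,u_j)$ are therefore linearly independent. They are some of the coordinates of an invertible linear image of $\gb$, so they have a joint density. The graph of $f$ has Lebesgue measure zero by Fubini's theorem, and hence it has probability zero.
\end{proof}

\subsection{Theorem~\ref{thm:leaf}}
\begin{proof}
(a) For $s\in N_j\setminus\{i\}$ we have $N_s=\{i,j\}$, so $\Gamma_{js}=v_s(0)-\Gamma_{is}$ lies in $\spn\D_i(0)$. So does $\Gamma_{ji}$ if $i\in N_j$. These fragments add up to $u_j$.

(b) Fix $i\ne j$. Since $j$ and $i$ are not the head and tail of a generalized leaf, some $s\in N_j\setminus\{i\}$ has $N_s\ne\{i,j\}$. Since no node has degree one, also $N_s\ne\{j\}$. Thus $s$ has a neighbor $b\notin\{i,j\}$. Now compare the coefficients of $\Gamma_{js}$ and $\Gamma_{bs}$ in the basis of fragments. In the preparation data of $i$ both are $0$, because $i\notin\{j,s,b\}$. In $v_\ell(t)$ both are $[W^t]_{\ell s}$, by \eqref{eq:key}. So the two coefficients agree in every element of $\spn\D_i(\infty)$. In $u_j$ they are $1$ and $0$. Hence $u_j\notin\spn\D_i(\infty)$.

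The remaining claims follow from Lemma~\ref{lem:rec}, since every $\D_i^r$ is a sublist of $\D_i(\infty)$, which is in turn a function of $\D_i^k$.
\end{proof}

\subsection{Theorem~\ref{thm:gauss}}
\begin{proof}
The Gaussian vector $\yb=\RR_{i,-j}^r\gb_{-j}$ is independent of $u_j$ and has covariance $\Sigma$. This matrix is positive definite, because $\mathcal S_{-j}$ is positive definite and $\RR_{i,-j}^r$ has full row rank. By Theorem~\ref{thm:flow}(a) and \eqref{eq:split},
\[
\pi_i^{(j)}(t)=h(\ab u_j+\yb)-h(\yb)=\frac12\log\frac{\det(\Sigma+\sigma_j^2\ab\ab^\top)}{\det\Sigma}=\frac12\log\big(1+\sigma_j^2\,\ab^\top\Sigma^{-1}\ab\big).
\]
The matrix $\RR_i^r$ does not depend on the variances. If $\wb$ is its column corresponding to the noise $\Gamma_{bs}$, then $\partial\Sigma/\partial\sigma_{bs}^2=\wb\wb^\top$. Therefore $\partial(\ab^\top\Sigma^{-1}\ab)/\partial\sigma_{bs}^2=-(\wb^\top\Sigma^{-1}\ab)^2\le0$.
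\end{proof}

\subsection{Theorem~\ref{thm:conv}}
\begin{proof}
Both $\sum_s v_s(0)$ and $\sum_b u_b$ equal the sum of all fragments, so $\ub^*=J\vb(0)$. Every node receives a fragment, so $\vb(0)$ ranges over all of $\R^n$ as $\gb$ ranges over $\R^{2m}$. The rate of PPAC is therefore the same supremum as in \eqref{eq:rate}.

By \eqref{eq:W} we have $WJ=JW=J$, which gives $\vb(t)-\ub^*=(W-J)^t(I-J)\vb(0)$. Fix $\gamma\in(\rho(W-J),1)$ and $K$ with $\|(W-J)^t\|_2\le K\gamma^t$ for all $t\geq0$. The matrix $I-J$ is an orthogonal projection, and each source occurs in at most two fragments, with coefficient $\pm1$. Hence
\[
\|\vb(t)-\ub^*\|_2\le K\gamma^t\|\vb(0)\|_1\le2K\gamma^t\|\gb\|_1 .
\]
It follows that $\vb(t)\to\ub^*$ and that $t_\epsilon\le1+\log(1+2K\|\gb\|_1/\epsilon)/\log(1/\gamma)$. Put $M=1+\mu_{\max}^2+\sigma_{\max}^2$. From $|x|\le1+x^2$ we get $\E\|\gb\|_1\le2mM$, and Jensen's inequality yields
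\[
\E[t_\epsilon]\le1+\frac{\log(1+4mKM/\epsilon)}{\log(1/\gamma)}.
\]
Since $M/\epsilon\ge2$, the right-hand side is $\mathcal O(\log(M/\epsilon))$.
\end{proof}

\end{document}
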